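# An O(√log h)-Approximation for Metric Concentrator Location with h Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network behind the service provider game when the providers form h tiers. Each tier has its own sites and opening costs. Each client and each open provider pays once for a link to the next tier. This is the h-level concentrator location problem, and its known guarantees in terms of h are exponential. For metric link costs and no limit on the number of providers, we give a deterministic polynomial-time O(√log(1+min{h,n}))-approximation, where n is the number of clients and h is part of the input. The same bound holds for the integrality gap of the flow relaxation. In contrast, the game has unbounded price of anarchy with two tiers.

## 1 Introduction

Devanur, Garg, Khandekar, Pandit, Saberi and Vazirani [5] studied providers who connect clients to a root. They showed that the equilibria of their game are the local optima of a facility location problem, and bounded its price of anarchy by 5. Their network has one tier of providers. Real networks usually have several, with access providers feeding regional ones and so on up to a backbone. We ask how the quality of efficiently computable solutions depends on the number of tiers.

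The underlying problem is *h-level concentrator location*. Kantor and Peleg [8] approximated it when only the top tier has opening costs, and Drexl [6] allowed opening costs in all tiers. Both ratios are exponential in h. To our knowledge, no better dependence on h has been published for the general problem. We reduce this dependence to O(√log h). Some constant loss is unavoidable, since h = 1 is uncapacitated facility location [7].

Three related problems should be kept apart from this one.

- In *multi-level facility location*, every client pays separately for its whole path. There a 3-approximation is known for any number of levels [1].
- If the intermediate tiers share the same free sites and the top tier is a single root, we get the *hop-constrained Steiner tree* problem. Althaus et al. [3] gave an O(log n)-approximation for its spanning version, and Böhm et al. [4] studied tree-like metrics. In our problem a site may be expensive or absent in the next tier, so a path cannot wait in place for free.
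- With arbitrary link costs, we get the layered *directed Steiner tree* problem. Its flow relaxation has an integrality gap of Ω(√n) with constantly many layers [11].

Rounding one tier at a time tends to lose a constant factor per tier. To avoid this, we build polynomially many solutions together, from the top tier down. We maintain that if a fraction m of the flow from a neighbourhood stays there up to tier ℓ, then a fraction at least m of our solutions have a tier-ℓ provider nearby. The neighbourhood is enlarged by one fixed factor and the fraction is kept in full, so no loss compounds.

Long links of the fractional solution pay directly for this invariant. A short link could be asked to pay at log h distance scales. We reduce this to √log h by using short links to fund *marks*, each of which is spent at most once in each solution.

We use three standard ideas: the greedy choice of disjoint balls [10], summation over nets as in the analysis of online Steiner trees [2], and lexicographically maximum flows [9].

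## 2 The h-level concentrator location problem

The input consists of disjoint nonempty sets $F_0=C,F_1,\dots,F_h$, called *tiers*, where $h\ge1$ and $C$ is a set of $n$ clients. There is a metric $d$ on their union, in which distinct nodes may be at distance zero. Each node $u$ has an opening cost $f(u)\ge0$, with $f=0$ on $C$. A solution consists of nonempty sets $S_\ell\subseteq F_\ell$ with $S_0=C$, and

$$\mathrm{cost}(S)=\sum_{\ell=1}^{h}\sum_{u\in S_\ell}f(u)+\sum_{\ell=0}^{h-1}\sum_{u\in S_\ell}d(u,S_{\ell+1}).$$

The cost of linking a top provider to a root can be included in its opening cost.

Form a digraph with an extra sink $z$. For $u\in F_\ell$ and $u'\in F_{\ell+1}$, there is an arc $(u,u')$ of cost $c(u,u')=f(u)+d(u,u')$. For $u\in F_h$, there is an arc $(u,z)$ of cost $f(u)$. A set of arcs containing a path from each client to $z$ gives a solution of no greater cost: open the nodes on these paths.

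The *flow relaxation* minimizes $\sum_e c(e)x_e$ over capacities $0\le x_e\le1$ that allow each client, separately, to send a unit flow to $z$. Its value $\mathrm{LP}$ is at most the optimum.

**Theorem 1.** *A deterministic polynomial-time algorithm finds, for every instance of metric h-level concentrator location, a solution of cost*

$$O\Big(\sqrt{\log(1+\min\{h,n\})}\Big)\cdot\mathrm{LP}.$$

The proof is in Section 4.

## 3 Service provider game with several tiers

Let each provider occupy a free site in some tier, or stay out. Define $d(u,\emptyset)$ to be a large finite penalty. The profit of the provider at $s$ is $\mathrm{cost}(S-s)-\mathrm{cost}(S)$. For one tier, this is the profit under VCG payments [5, Lemma 1]. A deviation raises a provider's profit by exactly the amount that it lowers the cost. So the pure equilibria are again local optima, but they can now be poor.

**Proposition 2.** *With two tiers and at least two providers, the price of anarchy is unbounded.*

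*Proof.* Take points $a,b$ at distance 1 and one client at $a$. For $\ell=1,2$, tier $\ell$ has a site $a_\ell$ at $a$ of cost $\varepsilon$ and a free site $b_\ell$ at $b$. The configuration $\{b_1,b_2\}$ costs 1. Adding $a_1$, adding $a_2$, or replacing $b_1$ by $a_1$ gives cost $1+\varepsilon$. Replacing $b_2$ by $a_2$ gives $2+\varepsilon$. Every other move empties a tier. So this is an equilibrium, whereas $\{a_1,a_2\}$ costs $2\varepsilon$. ∎

## 4 Proof of Theorem 1

### 4.1 Notation and preliminaries

If $\mathrm{LP}=0$, the support of an optimal $x$ gives a solution of cost zero. Otherwise, move each client to the end of a new pendant edge of length $\mathrm{LP}/n$. This doubles $\mathrm{LP}$ and makes no solution cheaper. After scaling all costs, we may assume that

$$\mathrm{LP}=(\theta+1)n\quad\text{and distinct clients are more than }\theta\text{ apart, where }\theta=128.$$

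Let $x$ be optimal and let $N$ be the number of arcs. Let $G$ be the multigraph with $\lfloor 2Nx_e\rfloor$ copies of each arc $e$. Then $c(G)\le2N\cdot\mathrm{LP}$. Every cut separating a client from $z$ has at least $2N-N$ arcs in $G$. So each client has $N$ arc-disjoint paths to $z$ in $G$.

For each node $u\ne z$, fix a cheapest path from $C$ to $u$ in the original digraph. Call it the *feeder* of $u$, and let $\delta(u)$ be its cost. For nodes $q,u\ne z$, put

$$\rho(q,u)=d(q,u)+\delta(u),\qquad B(q,R)=\{u:\rho(q,u)\le R\}.$$

For a set $A$, let $\rho(q,A)=\min_{u\in A}\rho(q,u)$. For a client $v$, let $w(v)\le\mathrm{LP}$ be the cost of a cheapest path from $v$ to $z$.

**Lemma 1.**

(a) $|\rho(q,u)-\rho(q',u)|\le d(q,q')$.

(b) *If $(u,u')$ is an arc and $u'\ne z$, then $\rho(q,u')\le\rho(q,u)+2c(u,u')$.*

(c) *If $u\neq u'$ lies on the feeder of $u'$, then $\rho(q,u)\le\rho(q,u')$ and $\delta(u)+f(u)\le\delta(u')$.*

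(d) *If $v\in C$ and $u\in F_h$, then $w(v)\le2\rho(v,u)+f(u)$.*

*Proof.* Part (a) is the triangle inequality. In (b), each of the two terms of $\rho$ grows by at most $c(u,u')$. Part (c) follows from $\delta(u')\ge\delta(u)+f(u)+d(u,u')$.

For (d), let $j$ be the client on the feeder of $u$. By (c), $d(v,j)\le\rho(v,u)$. Replace $j$ by $v$ in the feeder and append $(u,z)$. The resulting path costs at most $d(v,j)+\delta(u)+f(u)$. ∎

We build $N$ sets of arcs, called *worlds*, and output the cheapest. Each world has a growing set $A$ of *anchors*. To anchor a node $u\in F_\ell$, we buy its feeder and one arc out of $u$.

- If $\ell=h$, this arc goes to $z$, and the total cost is $\delta(u)+f(u)$.
- If $\ell<h$, we *attach* $u$ to an anchor $u'$ of a higher tier. The arc goes to the tier-$(\ell+1)$ node on the feeder of $u'$, which may be $u'$ itself.

In the second case, Lemma 1(c) bounds the total cost by

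$$\delta(u)+f(u)+\rho(u,u').\tag{1}$$

In both cases every node on the feeder of $u$ now reaches $z$.

### 4.2 Demands

For each integer $i\ge0$, let $r_i=2^i$. Let $V_i$ be a maximal set of clients with pairwise distances greater than $r_i$. Thus $V_0=C$. A *demand* is a pair $(v,i)$ with $v\in V_i$. A world *covers* it if $\rho(v,A)\le\theta r_i$. Once covered, a demand stays covered.

We start all worlds with the same anchors. Scan the clients in nondecreasing order of $w$. Select $v$ unless a client already selected is within distance $2w(v)$. For each selected $v$, anchor the tier-$h$ node of a cheapest path from $v$ to $z$.

**Lemma 2.** *The initial anchors cost at most $\mathrm{LP}$ per world, and give $\rho(v,A)\le4w(v)$ for every client $v$.*

*Proof.* The anchor $u$ of a selected client $j$ costs at most $w(j)$ and has $\rho(j,u)\le2w(j)$. Every client $v$ is within $2w(v)$ of a selected $j$ with $w(j)\le w(v)$. This proves the second claim.

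The metric balls of radius $w(j)$ around the selected clients are disjoint. On any path from $j$ to $z$, the shortest prefix of cost at least $w(j)$ has all its tails in the ball of $j$. So $x$ pays at least $w(j)$ for arcs with tails in this ball. Summing over $j$ proves the first claim. ∎

Call $(v,i)$ *active* if $w(v)>32r_i$. By Lemma 2, all other demands are covered in every world from the start. An active demand has $r_i<5n$, so there are $O(\log(n+1))$ active scales. Put $\lambda=\log_2(1+\min\{h,n\})\ge1$.

**Lemma 3.** *The sum of $r_i$ over all active demands $(v,i)$ is $O(\lambda)\cdot\mathrm{LP}$.*

*Proof.* Let $(v,i)$ be active. On any path from $v$ to $z$, take the shortest prefix of cost at least $r_i/2$. Its tails are within $r_i/2$ of $v$. It has at most $h+1$ arcs, so those cheaper than $r_i/(4h+4)$ cost at most $r_i/4$ together.

The metric balls of radius $r_i/2$ around $V_i$ are disjoint. If there are $n_i$ active demands of scale $i$, it follows that

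$$\frac{n_ir_i}{4}\le\sum_{e:\;c(e)\ge r_i/(4h+4)}x_e\min\{c(e),r_i\}.$$

Sum over $i$. The scales with $r_i<c(e)$ contribute at most $2c(e)x_e$ for the arc $e$. There are $O(\log(h+1))$ further scales at which $e$ appears, and each contributes $c(e)x_e$. This gives the bound $O(\log(h+1))\cdot\mathrm{LP}$. Also $n_ir_i\le4\,\mathrm{LP}$ for each $i$, which gives $O(\log(n+1))\cdot\mathrm{LP}$. ∎

Let $m_\ell(v,i)$ be the maximum number, capped at $N$, of arc-disjoint paths in $G$ that end at $z$ and start at nodes of $B(v,2r_i)$ of tier at least $\ell$. The algorithm runs in phases $\ell=h,h-1,\dots,0$ and maintains the following.

> **Invariant.** At the end of phase $\ell$, every anchor has tier at least $\ell$, and every demand $(v,i)$ is covered in at least $m_\ell(v,i)$ worlds.

### 4.3 Paths and marks

For each active demand, choose a family $P(v,i)$ of arc-disjoint paths in $G$ from $B(v,2r_i)$ to $z$. We require that, for every $\ell$, exactly $m_\ell(v,i)$ of them start at tier at least $\ell$.

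To find it, run the augmenting path algorithm from a super-source. Admit the start nodes one tier at a time from the top, and stop at value $N$. An augmentation never reduces the flow on an arc out of the super-source, so all the requirements hold together.

The *stretch* of $\pi\in P(v,i)$ is its prefix up to and including the first arc whose head is outside $B(v,8r_i)$. The sink counts as outside. Let $a(\pi)$ and $b(\pi)$ be the tiers of the tails of the first and last arcs of the stretch.

Fix a rational $p=\Theta(\lambda^{-1/2})$ with $0<p\le1$. Before the phases begin, we choose some active demands to be *marks*. A mark $(y,k)$ has *value* $r_k$. It *claims* every arc that has its tail in $B(y,8r_k)$ and costs at most $r_k$.

Process the active demands $(v,i)$ in nondecreasing order of $i$. Call $\pi\in P(v,i)$ *bad* if the currently unclaimed arcs of its stretch satisfy $\sum_e\min\{c(e),r_i\}\ge r_i$. Call it *good* otherwise. Then proceed as follows.

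- If there is a mark $(y,i)$ with $d(v,y)\le16r_i$, make it the *sponsor* of $(v,i)$.
- Otherwise, if more than $pN$ paths are bad, make $(v,i)$ a mark and its own sponsor.
- Otherwise, $(v,i)$ has no sponsor.

**Lemma 4.** *The total value of the marks is at most $6\,\mathrm{LP}/p$.*

*Proof.* When $(v,i)$ becomes a mark, charge $\min\{c(e),r_i\}$ to each previously unclaimed arc $e$ of $G$ with tail in $B(v,8r_i)$. The bad paths are arc-disjoint, so the total charge is at least $pNr_i$.

Marks of scale $i$ are more than $16r_i$ apart, so an arc is charged at most once per scale. The scales with $r_i<c(e)$ charge $e$ at most $2c(e)$ in all. At most one other scale charges it, because it is then claimed. Hence the charges total at most $3c(G)\le6N\cdot\mathrm{LP}$. ∎

The next lemma shows that a good path meets enough marks to pay for anchors near all of them.

**Lemma 5.** *Let $\pi\in P(v,i)$ be good, and write $r=r_i$. Then $a(\pi)<b(\pi)$. Moreover, there are nodes $q_1,\dots,q_s\in B(v,8r)$ of strictly increasing tiers in $[a(\pi),b(\pi)-1]$, and distinct marks $(y_t,k_t)$ with $k_t\le i$ and $q_t\in B(y_t,8r_{k_t})$. Their total value $\Gamma$ satisfies $\Gamma>r/9$ and*

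$$\sum_{t=1}^{s}\big(\delta(q_t)+f(q_t)\big)+\sum_{t=1}^{s-1}\rho(q_t,q_{t+1})\le34\Gamma+r.\tag{2}$$

*Proof.* Use the marks that existed when $\pi$ was classified. The unclaimed arcs of the stretch cost less than $r$ together, and every claimed arc costs at most $r$.

Let $u$ be the tail of the last arc of the stretch. Its head is not $z$, since otherwise Lemma 1(d) would give $w(v)\le17r$. By Lemma 1(b), $\rho(v,u)>6r$. So $\rho(v,\cdot)$ increases by more than $4r$ from the start of $\pi$ to $u$. In particular, $a(\pi)<b(\pi)$.

Divide the arcs before $u$ into consecutive blocks. If the next arc is unclaimed, it forms a block by itself. Otherwise, choose a mark that claims it, and extend the block through the last arc before $u$ that this mark claims. The chosen marks $(y_t,k_t)$ are distinct. Let $q_t$ be the first node of the block of $(y_t,k_t)$.

The first and last tails of this block both lie in $B(y_t,8r_{k_t})$. So they are within distance $16r_{k_t}$, and $\rho(v,\cdot)$ increases by at most $16r_{k_t}$ from one to the other. Including the last arc, the ends of the block are within $17r_{k_t}$, and the increase is at most $18r_{k_t}$. The blocks consisting of an unclaimed arc increase $\rho(v,\cdot)$ by less than $2r$ in all. Therefore $18\Gamma>2r$.

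Finally, $\delta(q_t)\le8r_{k_t}$. Also $f(q_t)\le r_{k_t}$, because $q_t$ is the tail of an arc claimed by $(y_t,k_t)$. Together with $\sum_t d(q_t,q_{t+1})\le17\Gamma+r$, these bounds give (2). ∎

### 4.4 Operations considered

In phase $\ell$, let $D(q)$ denote the value of $\rho(q,A)$ at the start of the phase. It depends on the world, and it remains an upper bound on $\rho(q,A)$. For $\ell<h$, it is attained by an anchor of tier greater than $\ell$.

A world is *ready* for $(v,i)$ if $D(v)\le24\theta r_i$ and $B(v,8r_i)$ contains a node of tier greater than $\ell$. In a ready world we can make a *single repair*: anchor the tier-$\ell$ node on the feeder of such a node, attaching it to the anchor that attains $D(v)$. By Lemma 1(c) and (1), the new anchor lies in $B(v,8r_i)$ and costs at most $(24\theta+16)r_i$.

Phase $\ell$ performs the following operations in order.

**Type 1 (tokens).** An arc $e$ of $G$ with tail $u\in F_\ell$ is a *token* if $c(e)\ge\delta(u)$. Process the tokens in nondecreasing order of cost. A world is *admissible* for $e$ if $\ell=h$ or $D(u)\le10\theta c(e)$. If no world is admissible, skip $e$. Otherwise, let $\mu$ be the largest current value of $\rho(u,A)$ in an admissible world, and choose two admissible worlds, possibly equal:

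- the first attains $\mu$;
- the second maximizes $D(u)$ among those with $\rho(u,A)\ge\mu/30$.

Anchor $u$ in both. If $\ell<h$, attach it to the anchor that attains $D(u)$.

**Type 2 (repairs).** For each active demand $(v,i)$, do two steps.

(a) Consider each $\pi\in P(v,i)$ with $a(\pi)\ge\ell$ and $b(\pi)>\ell$. A world was reserved for $\pi$ by the Type 3 operation of phase $b(\pi)$. That world is ready. If it does not cover $(v,i)$, repair it as follows.

- If $\pi$ is bad, make a single repair.
- If $\pi$ is good, make a *chain repair*: anchor the nodes $q_s,\dots,q_1$ of Lemma 5 in this order. Attach $q_s$ to the anchor that justified the reservation, and each other $q_t$ to $q_{t+1}$.

(b) While fewer than $m_\ell(v,i)$ worlds cover $(v,i)$, make a single repair in a ready world that does not cover it.

**Type 3 (reservations).** For each active $(v,i)$ and each $\pi\in P(v,i)$ with $b(\pi)=\ell$, reserve a world in which $\rho(v,A)\le24\theta r_i$. Distinct paths of $P(v,i)$ receive distinct worlds. The anchor that justifies the reservation has tier at least $b(\pi)$.

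### 4.5 Maintaining the invariant

**Lemma 6.** *Suppose the invariant holds for phase $\ell$. Let $v\in C$ and $R\ge1$. Suppose $G$ has $M\le N$ arc-disjoint paths to $z$ from nodes of $B(v,R)$ of tier at least $\ell$. Then at the end of phase $\ell$, at least $M$ worlds have $\rho(v,A)\le3\theta R$.*

*Proof.* Choose $k$ with $R\le r_k<2R$, and $v'\in V_k$ within $r_k$ of $v$. Then $B(v,R)\subseteq B(v',2r_k)$, so $m_\ell(v',k)\ge M$. A world that covers $(v',k)$ has $\rho(v,A)\le(\theta+1)r_k\le3\theta R$. ∎

The next lemma is what prevents a loss at each tier.

**Lemma 7.** *Suppose $\ell=h$ or the invariant holds for phase $\ell+1$. Let $(v,i)$ be active. After the Type 1 operations of phase $\ell$, at least $m_\ell(v,i)$ worlds cover $(v,i)$ or are ready for it.*

*Proof.* Write $r=r_i$. Call a world *settled* if it covers $(v,i)$ or is ready for it. Call an arc of $G$ *relevant* if its tail $u$ lies in $F_\ell\cap B(v,2r)$ and it costs more than $2r$. A relevant arc is a token, since $\delta(u)\le2r$.

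Call a world *fresh* for a relevant token if $\rho(u,A)>4r$ just before the token is processed. A fresh world has no anchor in $B(v,2r)$. If the token chooses it, it gains such an anchor and covers $(v,i)$. So fresh worlds chosen by different relevant tokens are distinct.

First let $\ell=h$. Every path counted in $m_h(v,i)$ is a single arc. This arc is relevant, since otherwise Lemma 1(d) gives $w(v)\le6r$. If all worlds end up covering $(v,i)$, we are done. Otherwise $\mu>(\theta-2)r$ for every relevant token, so its first choice is fresh. The claim follows.

Now let $\ell<h$. Call a relevant token *blocked* if all its admissible worlds are settled just before it is processed. Let $t$ be the cost of the last blocked token, or $t=2r$ if there is none. Let $L$ be the number of relevant tokens of cost greater than $t$.

Take the paths counted in $m_\ell(v,i)$. Discard those that start with one of these $L$ tokens. Delete the first arc of every remaining path that starts in tier $\ell$. By Lemma 1(b), this leaves at least $m_\ell(v,i)-L$ paths starting in $B(v,3t)$ above tier $\ell$.

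If no token is blocked and $B(v,8r)$ has no node above tier $\ell$, then no path is left. In that case put $U=U^+=\emptyset$. In every other case put

$$U=\{\text{worlds with }D(v)\le9\theta t\},\qquad U^+=\{\text{worlds with }D(v)\le9\theta t+4r\}.$$

By Lemma 6 for phase $\ell+1$,

$$|U|\ge m_\ell(v,i)-L.\tag{3}$$

All worlds of $U^+$ are settled before any of the $L$ tokens is processed. Indeed, if there is a last blocked token, with tail $u$, they are admissible for it because $D(u)\le9\theta t+6r\le10\theta t$. If there is none, they are ready because $18\theta r+4r\le24\theta r$.

Consider one of the $L$ tokens, with tail $u$. We show that it chooses a fresh world outside $U$. It is not blocked, so it has an admissible unsettled world $\omega$. This world lies outside $U^+$ and has $\rho(u,A)>(\theta-2)r$. There are two cases.

*Case $\mu>25\theta r$.* Every settled world has $\rho(u,A)\le(24\theta+2)r<\mu$. So the first choice is unsettled, and hence outside $U$. It is also fresh.

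*Case $\mu\le25\theta r$.* Then $\mu/30<(\theta-2)r$, so $\omega$ is a candidate for the second choice. The second choice therefore has $D(u)$ at least as large as in $\omega$. Since $d(u,v)\le2r$, its value of $D(v)$ is at least that in $\omega$ minus $4r$. As $\omega\notin U^+$, it lies outside $U$. It is fresh because $\mu/30>(\theta-2)r/30>4r$.

Thus at least $|U|+L$ worlds end up settled, and (3) completes the proof. ∎

**Lemma 8.** *All operations can be carried out, the invariant holds in every phase, and at the end every world connects all clients to $z$.*

*Proof.* Use downward induction on $\ell$. Each repair covers its demand, so Lemma 7 shows that step (b) can be completed. Inactive demands are always covered. Every anchor added in phase $\ell$ has tier at least $\ell$. For chain repairs, this is because $a(\pi)\ge\ell$. So the invariant holds after the Type 2 operations.

The paths of $P(v,i)$ with $b(\pi)\ge\ell$ have arc-disjoint suffixes that start in $B(v,8r_i)$ at tier at least $\ell$. By Lemma 6, at least that many worlds have $\rho(v,A)\le24\theta r_i$. Hence enough unreserved worlds remain for the Type 3 operations.

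Finally, $m_0(v,0)=N$ for every client $v$. So every world has an anchor $u$ with $\rho(v,u)\le\theta$. By Lemma 1(c), the client on the feeder of $u$ is within distance $\theta$ of $v$. That client must be $v$, so $v$ reaches $z$. ∎

### 4.6 Bounding the cost of repairs

**Lemma 9.** *The repairs cost $O(1/p+p\lambda)\cdot N\cdot\mathrm{LP}$ over all worlds.*

*Proof.* By (1) and (2), a chain repair for $(v,i)$ costs at most

$$34\Gamma+r_i+(24\theta+8)r_i=O(\Gamma),$$

since $r_i<9\Gamma$. Charge it to its marks in proportion to their values. Charge each single repair for a sponsored demand to the sponsor. Each charge is at most a constant times the value of the mark.

We claim that a mark $(y,k)$ is charged at most once in each world. A repair for $(v,i)$ charges it only if $k\le i$ and $d(v,y)\le16r_i$. After that repair, $\rho(y,A)\le24r_k$. Suppose a later repair in the same world, for $(v',i')$, also charged it. Just before that repair we would have

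$$\rho(v',A)\le16r_{i'}+24r_k\le40r_{i'}\le\theta r_{i'}.$$

So $(v',i')$ would already be covered, a contradiction. By Lemma 4, the charged repairs cost $O(\mathrm{LP}/p)$ per world.

It remains to count the single repairs for a demand $(v,i)$ without a sponsor. Such a demand has at most $pN$ bad paths. Each causes at most one repair in step (a), because its reserved world then stays covered.

After step (a) of phase $\ell$, the reserved worlds of all paths with $a(\pi)\ge\ell$ and $b(\pi)>\ell$ cover $(v,i)$. So the number of repairs in step (b) is at most the number of paths with $a(\pi)=b(\pi)=\ell$. These paths are bad by Lemma 5.

Over all phases, the demand therefore has at most $2pN$ single repairs, each of cost $O(r_i)$. By Lemma 3, these repairs cost $O(pN\lambda)\cdot\mathrm{LP}$ over all such demands. ∎

### 4.7 Bounding the total cost

By Lemma 2, the initial anchors cost at most $N\cdot\mathrm{LP}$. A token $e$ with tail $u$ has $\delta(u)\le c(e)$ and $f(u)\le c(e)$. By (1), each of its two anchors costs at most $(10\theta+2)c(e)$. So the tokens cost $O(c(G))=O(N\cdot\mathrm{LP})$.

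Adding Lemma 9 and averaging over the $N$ worlds, the cheapest world costs

$$O(1+1/p+p\lambda)\cdot\mathrm{LP}=O(\sqrt\lambda)\cdot\mathrm{LP}.$$

It is feasible by Lemma 8.

There are $N$ worlds, at most $2N^2$ arcs in $G$, and $O(n\log(n+1))$ active demands with $N$ paths each. Every step is a linear program, a shortest path or flow computation, or a scan of these objects. So the algorithm is deterministic and runs in polynomial time. This proves Theorem 1. ∎

## 5 Conclusions

With several tiers, the equilibria of the service provider game can be arbitrarily expensive, yet the flow relaxation stays within O(√log h) of the optimum for h ≥ 2. We have not obtained a ratio independent of h, and we have not optimized the constant, which is large. The only part of the analysis that grows with h is the cost of repairs in Lemma 9. Reserving worlds for bad paths consistently across scales might reduce it. It also remains open whether the guarantee survives a limit on the number of providers in each tier, as in the k-facility location problem of [5].
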